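\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\vb}{\mathbf b}\newcommand{\vc}{\mathbf c}\newcommand{\vd}{\mathbf d}
\newcommand{\vn}{\mathbf n}\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
\newcommand{\vI}{\mathbf I}\newcommand{\vW}{\mathbf W}\newcommand{\vX}{\mathbf X}
\newcommand{\vY}{\mathbf Y}\newcommand{\vZ}{\mathbf Z}
\newcommand{\vLam}{\boldsymbol\Lambda}\newcommand{\vnu}{\boldsymbol\nu}
\newcommand{\vxi}{\boldsymbol\xi}\newcommand{\vtau}{\boldsymbol\tau}
\newcommand{\vzero}{\mathbf 0}\newcommand{\vone}{\mathbf 1}
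\newcommand{\RR}{\mathbb R}\newcommand{\cY}{\mathcal Y}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Sharp iteration complexity of decentralized gradient descent maximization with a nonsmooth dual regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu's decentralized gradient descent maximization (D-GDMax) method treats composite nonconvex strongly-concave minimax problems through a multiplier reformulation, of which it finds an $\eps$-stationary point in $O(\eps^{-2})$ iterations. For the original problem with a Lipschitz dual regularizer, the known bound is $O(\kappa^3\eps^{-4})$, where $\kappa$ is the condition number. This loss was conjectured to come from the analysis. We disprove the conjecture: with the prescribed stepsizes and $\kappa\ge2$, the bound is attained. We then show that a convex constraint on the dual variable can force $\exp\big(\Omega(\frac{\kappa}{(1-\rho)\eps^2})\big)$ iterations, where $1-\rho$ is the spectral gap of the network. The example needs only two agents, an unconstrained primal variable in $\RR^2$, and a polytope of dimension $O(\eps^{-2})$. We prove an upper bound with the same exponent, up to an absolute constant, when the local functions are smooth and concave in the dual variable on the whole space. Finally, for any constant stepsizes we give one fixed problem, with a compact dual domain in $\RR^3$, on which the gradient norm at iteration $t$ is $\Omega(1/\ln^2t)$.

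\medskip
\noindent\textbf{Keywords:} composite minimax problem, decentralized algorithm, multiplier reformulation, lower complexity bound.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{\vx\in\RR^{n_1}}\max_{\vy\in\RR^{n_2}} f(\vx,\vy)+g(\vx)-h(\vy),\qquad f=\frac1m\sum_{i=1}^m f_i .
\end{equation}
Agent $i$ of a network holds $f_i$, which is $L$-smooth and is $\mu$-strongly concave in $\vy$. All agents know the convex functions $g$ and $h$. Their goal is a near-stationary point of $p+g$, where $p(\vx)=\max_\vy\{f(\vx,\vy)-h(\vy)\}$. We write $\kappa=L/\mu$.

The D-GDMax method of Xu \cite{xu} removes the consensus constraint on $\vy$ with a multiplier $\vLam$, so that each agent can maximize over $\vy$ on its own. The method descends on a function $P(\vx,\vLam)+g(\vx)$ with $\min_{\vLam}P(\vx,\vLam)=p(\vx)$, and its main guarantee is stated for that function. We determine how much of the guarantee carries over to \eqref{eq:prob} when $h$ is nonsmooth.

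\subsection{Existing complexity results}
D-GDMax reaches an $\eps$-stationary point of $P+g$ in $O(\kappa\eps^{-2})$ iterations. For $p+g$, the bounds in \cite{xu} are $O(\kappa^2\eps^{-2})$ if $h$ is smooth and $O(\kappa^3\eps^{-4})$ if $h$ is Lipschitz. The second bound is worse than that of the centralized method, and \cite[Remark~3.4]{xu} conjectures that the analysis is responsible. Neither bound covers an indicator function $h$, which is the case in the experiments of \cite{xu}. Mancino-Ball, Khan and Xu \cite{mkx} adopt the same reformulation and stationarity measure for stochastic problems. They note that no power of $\eps$ is lost if $P(\vx,\cdot)$ has quadratic growth. For $g=0$ and a convex dual constraint, DREAM \cite{dream} uses no multiplier and needs $\tilde O(\kappa^2\eps^{-2})$ communication rounds.

The oracle lower bound $\Omega(\sqrt\kappa\,\eps^{-2})$ of \cite{zhang} leaves the conjecture open. So does the obstruction to linear convergence in \cite{alg}, which relies on agents having different regularizers. For a fixed strongly convex problem, it is known that dual gradient methods recover the solution with an error bounded by the square root of the dual gap; see, e.g., \cite{lj,np}. Our Lemma~\ref{lem:transfer} is an estimate of this type. In \eqref{eq:prob}, however, the optimal multiplier moves with $\vx$, and our examples use this motion to keep the error from decaying. The idea of building a function around a slow trajectory is familiar from \cite{cgt}. A multistage exponential-time example for a different task, escaping saddle points by gradient descent, appears in \cite{du}.

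\subsection{Contributions}
We prove three results; the first two are summarized in Table~\ref{tab}. The lower bounds are for D-GDMax with exact local maximization, $g=0$ and $\kappa\ge2$. They hold for the mixing matrices of Assumption~\ref{as:sign}, which include two agents with any spectral gap.

\emph{First}, the conjecture of \cite{xu} is false. For an $M$-Lipschitz $h$ and the stepsizes of \cite{xu}, we determine the worst-case complexity for small $\eps$ up to an absolute constant (Theorems~\ref{thm:up-lip} and~\ref{thm:low-lip}). Its order is $\kappa^3\eps^{-4}$.

\emph{Second}, with a dual constraint and the same stepsizes, the worst-case complexity is exponential in $\eps^{-2}$ (Theorem~\ref{thm:low-exp}). The example has dual dimension $O(\eps^{-2})$, the agents' dual gradients initially differ by only $O(\eps)$, and the centralized method solves it in $O(\eps^{-2})$ iterations. We also prove a complexity bound that is valid for every closed convex $h$ (Theorem~\ref{thm:up-exp}); to our knowledge none was available. The two exponents agree up to an absolute constant if each $f_i(\vx,\cdot)$ is concave and $L$-smooth on all of $\RR^{n_2}$, and up to a factor $O(\kappa)$ otherwise.

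\emph{Third}, slow convergence occurs on instances that do not depend on $\eps$ (Theorem~\ref{thm:fixed}). For any constant stepsizes there is a problem on $\RR^2\times\RR^3$ with a compact dual domain on which $\|\nabla p(\vx^t)\|=\Omega(\ln^{-2}t)$. There is another, with Lipschitz $h$, on which $\|\nabla p(\vx^t)\|=\Omega(t^{-1/4}\ln^{-2}t)$.

\begin{table}[ht]
\centering
\caption{Iterations of D-GDMax, with stepsizes \eqref{eq:steps}, to reach an $\eps$-stationary point of \eqref{eq:prob} for small $\eps$. Here $\sigma=1-\rho$, and $\Delta$ is the initial gap in \eqref{eq:Delta}. The last row assumes condition \eqref{eq:global} and a fixed bound on the initial heterogeneity $\zeta(\vx^0)$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
dual regularizer $h$ & bound in \cite{xu} & worst case, this paper\\\hline
$M$-Lipschitz & $O(\kappa^3\eps^{-4})$ & $\Theta\big(\frac{L\kappa^3M^2\Delta}{\sigma^4\eps^4}\big)$\\\hline
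indicator, or any closed convex function & none & $\exp\big(\Theta\big(\frac{L\kappa\Delta}{\sigma\eps^2}\big)\big)$\\\hline
\end{tabular}
\end{table}

\subsection{Notation}
Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$. A matrix $\vX$ has rows $\vx_1^\top,\dots,\vx_m^\top$ with mean $\bar\vx^\top$, and $\vX_\perp=\vX-\vone\bar\vx^\top$. We write $\iota_\cY$ for the indicator function of $\cY$ and $a_+=\max\{a,0\}$. The letter $C$ denotes an absolute constant that may change from line to line. Statement numbers in \cite{xu} refer to the arXiv version of April 2023.

\subsection{Outline}
Sect.~\ref{sec:alg} recalls the algorithm. Sect.~\ref{sec:up} proves the upper bounds and Sect.~\ref{sec:low} the lower bounds. Sect.~\ref{sec:con} lists remaining questions.

\section{Reformulation and algorithm}\label{sec:alg}
Given a mixing matrix $\vW\in\RR^{m\times m}$ and $\vLam\in\RR^{m\times n_2}$, let $\vb_i(\vLam)^\top$ be the $i$-th row of $\frac{L\sqrt m}{2}(\vW-\vI)^\top\vLam$. Define
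\[
d_i(\vy;\vx,\vLam)=f_i(\vx,\vy)-h(\vy)-\langle\vb_i(\vLam),\vy\rangle,\qquad
P(\vx,\vLam)=\frac1m\sum_{i=1}^m\max_\vy d_i(\vy;\vx,\vLam).
\]
If the rows of $\vY$ are the maximizers, Danskin's theorem gives
\begin{equation}\label{eq:gradP}
\nabla_\vx P=\frac1m\sum_{i=1}^m\nabla_\vx f_i(\vx,\vy_i),\qquad
\nabla_{\vLam}P=-\frac{L}{2\sqrt m}(\vW-\vI)\vY .
\end{equation}
Likewise $\nabla p(\vx)=\nabla_\vx f(\vx,\vy^*(\vx))$, where $\vy^*(\vx)$ maximizes $f(\vx,\cdot)-h$. The map $\vy^*$ is $\kappa$-Lipschitz, by \cite[Proposition~3.1]{xu} with one agent.

D-GDMax starts from $\vx_i^0=\vx^0\in\dom g$ and $\vLam^0=\vzero$. At iteration $t$, agent $i$ finds $\vy_i^t$ with $\dist(\vzero,\partial d_i(\vy_i^t;\vx_i^t,\vLam^t))\le\delta_t$. Let $\mathbf G^t$ have rows $\nabla_\vx f_i(\vx_i^t,\vy_i^t)^\top$, and set $\vZ^0=\mathbf G^0$. With the proximal map applied to each row, the updates are
\begin{equation}\label{eq:alg}
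\begin{gathered}
\vX^{t+1}=\prox_{\eta_xg}(\vW\vX^t-\eta_x\vZ^t),\qquad
\vLam^{t+1}=\vLam^t+\frac{L\eta_\lambda}{2\sqrt m}(\vW-\vI)\vY^t,\\
\vZ^{t+1}=\vW\vZ^t+\mathbf G^{t+1}-\mathbf G^t .
\end{gathered}
\end{equation}
Put $\rho=\|\vW-\frac1m\vone\vone^\top\|_2$ and $\sigma=1-\rho$. The stepsizes prescribed in \cite{xu} are
\begin{equation}\label{eq:steps}
\eta_x=\frac{\sigma^2}{5L\sqrt{1+6\kappa^2}},\qquad \eta_\lambda=\frac{\sigma^2}{L(9\kappa+2)}.
\end{equation}
They satisfy $\eta_x\le1/L$ and $\eta_\lambda\le2\eta_x$.

Let $\mathcal G(\vx,\vd)=\eta_x^{-1}(\vx-\prox_{\eta_xg}(\vx-\eta_x\vd))$. We measure progress on \eqref{eq:prob} by
\[
R_t^2=\|\mathcal G(\bar\vx^t,\nabla p(\bar\vx^t))\|^2+\frac{L^2}{m}\|\vX_\perp^t\|^2,\qquad
T_\eps=\inf\{t\ge0:R_t\le\eps\}.
\]
Up to a factor $\sqrt2$, this is the measure in \cite[Remark~3.4]{xu}. In all our examples $R_t=\|\nabla p(\bar\vx^t)\|$.

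\section{Convergence analysis}\label{sec:up}

\subsection{Assumptions}
The two standing assumptions are those of \cite{xu}.

\begin{assumption}\label{as:f}
The functions $g,h$ are proper, closed and convex, and $p+g$ attains its minimum $\phi^*$. Each $f_i$ is $L$-smooth on an open set containing $\dom g\times\dom h$. For $\vx\in\dom g$, each $f_i(\vx,\cdot)$ is $\mu$-strongly concave on $\dom h$.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $\vW$ is supported on the network, the null space of $\vW-\vI$ is spanned by $\vone$, $\vW^\top\vone=\vone$, $\rho<1$, and $\|\vW-\vI\|_2\le2$.
\end{assumption}

One constant improves under the following condition, which all our examples satisfy:
\begin{equation}\label{eq:global}
f_i(\vx,\cdot)\text{ is concave and $L$-smooth on }\RR^{n_2},\text{ for all $i$ and all }\vx\in\dom g.
\end{equation}
Set $\gamma=1$ if \eqref{eq:global} holds and $\gamma=\kappa$ otherwise. Let $\phi_0=P(\vx^0,\vzero)+g(\vx^0)-\phi^*$, and let $\Delta>0$ be a finite number with
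\begin{equation}\label{eq:Delta}
\Delta\ge\phi_0+\frac{\|\vZ_\perp^0\|^2}{2mL\kappa\sigma}+\frac{5\kappa}{L\sigma^2}\sum_{t\ge0}\delta_t^2 .
\end{equation}
The last two terms vanish in our examples. The heterogeneity $\zeta(\vx)\ge0$ is defined by
\[
\zeta(\vx)^2=\frac1m\sum_{i=1}^m\|\nabla_\vy f_i(\vx,\vy^*(\vx))-\nabla_\vy f(\vx,\vy^*(\vx))\|^2 .
\]
As in \cite{xu}, it is not assumed to be bounded.

\medskip\noindent\textbf{Roadmap.} We bound $\|\nabla p-\nabla_\vx P\|^2$ by $\|\nabla_{\vLam}P\|$ times a factor that grows at most linearly with the distance traveled by the iterates. The steps are square summable, so Hardy's inequality controls this factor.

\subsection{Preparatory results}
We use the analysis of \cite{xu} through the next statement. Write $D_t=\|\nabla_{\vLam}P(\bar\vx^t,\vLam^t)\|$.

\begin{proposition}[\cite{xu}]\label{prop:xu}
Under Assumptions~\ref{as:f} and~\ref{as:W} and with stepsizes \eqref{eq:steps}, we have $(p+g)(\bar\vx^t)\le\phi^*+\Delta$ for all $t$, and
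\begin{align}
\sum_{t\ge0}\Big(\|\bar\vx^{t+1}-\bar\vx^t\|^2+\|\vLam^{t+1}-\vLam^t\|^2+\frac1m\|\vX^t_\perp\|^2\Big)&\le\frac{C\sigma^2\Delta}{L\kappa},\label{eq:sum1}\\
\sum_{t\ge0}\Big(\|\mathcal G(\bar\vx^t,\nabla_\vx P(\bar\vx^t,\vLam^t))\|^2+D_t^2\Big)&\le\frac{CL\kappa\Delta}{\sigma^2}.\label{eq:sum2}
\end{align}
\end{proposition}

The value bound follows from \cite[Theorem~3.7 and Lemma~3.8]{xu} and $p\le P$. Inequality \eqref{eq:sum1} is \cite[Lemma~3.10]{xu}. The first term of \eqref{eq:sum2} is bounded in the last display of the proof of \cite[Theorem~3.11]{xu}. For the second term, combine \eqref{eq:sum1} with the estimate
\[
D_t\le\eta_\lambda^{-1}\|\vLam^{t+1}-\vLam^t\|+\sqrt{2/m}\,L\kappa\|\vX_\perp^t\|+\sqrt2\kappa\delta_t
\]
from the start of that proof. In each case, \eqref{eq:Delta} absorbs the terms that involve $\vZ^0_\perp$ and $\delta_t$.

\begin{lemma}\label{lem:transfer}
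Under Assumptions~\ref{as:f} and~\ref{as:W}, let $\vx\in\dom g$ and $D=\|\nabla_{\vLam}P(\vx,\vLam)\|$. Then
\begin{equation}\label{eq:tr1}
\|\nabla p(\vx)-\nabla_\vx P(\vx,\vLam)\|^2\le L\kappa D\Big(\|\vLam\|+\frac{2\zeta(\vx)}{L\sigma}\Big).
\end{equation}
If $h$ is $M$-Lipschitz on $\RR^{n_2}$, then also
\begin{equation}\label{eq:tr2}
\|\nabla p(\vx)-\nabla_\vx P(\vx,\vLam)\|^2\le\frac{4\kappa^2D^2}{\sigma^2}+\frac{4\kappa MD}{\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\vy_i$ be the local maximizers and $\vy^*=\vy^*(\vx)$. Put $e^2=\frac1m\sum_i\|\vy_i-\vy^*\|^2$ and $d=\|\vY_\perp\|/\sqrt m$. By \eqref{eq:gradP} and $\|(\vW-\vI)\vY\|\ge\sigma\|\vY_\perp\|$,
\begin{equation}\label{eq:ed}
\|\nabla p(\vx)-\nabla_\vx P(\vx,\vLam)\|\le Le,\qquad d\le\frac{2D}{L\sigma}.
\end{equation}
Optimality gives $\vxi_i:=\nabla_\vy f_i(\vx,\vy_i)-\vb_i(\vLam)\in\partial h(\vy_i)$ and $\vxi^*:=\nabla_\vy f(\vx,\vy^*)\in\partial h(\vy^*)$. Define
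\[
\vc_i=\nabla_\vy f_i(\vx,\vy^*)-\nabla_\vy f_i(\vx,\vy_i)+\vxi_i-\vxi^*
=\nabla_\vy f_i(\vx,\vy^*)-\nabla_\vy f(\vx,\vy^*)-\vb_i(\vLam).
\]
The first expression, strong concavity and monotonicity of $\partial h$ give $\langle\vc_i,\vy_i-\vy^*\rangle\ge\mu\|\vy_i-\vy^*\|^2$. The second expression and $\vW\vone=\vone$ give $\sum_i\vc_i=\vzero$. Hence
\begin{equation}\label{eq:mue}
\mu e^2\le\frac1m\sum_i\langle\vc_i,\vy_i-\bar\vy\rangle .
\end{equation}
With the second expression, the right side is at most $\zeta(\vx)d+\langle\vLam,\nabla_{\vLam}P(\vx,\vLam)\rangle$. Together with \eqref{eq:ed}, this proves \eqref{eq:tr1}.

If $h$ is $M$-Lipschitz, insert the first expression in \eqref{eq:mue}. The vector $\vxi^*$ drops out, so $\mu e^2\le(Le+M)d$. Young's inequality gives $e^2\le\kappa^2d^2+2Md/\mu$, and \eqref{eq:tr2} follows from \eqref{eq:ed}.
\end{proof}

The next lemma limits the growth of $\zeta$ on a sublevel set. It is proved in the appendix.

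\begin{lemma}\label{lem:zeta}
Under Assumption~\ref{as:f}, if $p+g\le\phi^*+\Delta$ at both $\vx$ and $\vx'$, then
\[
\zeta(\vx')\le\zeta(\vx)+2\gamma L\|\vx-\vx'\|+3\sqrt{L\Delta}.
\]
\end{lemma}

\subsection{Complexity results}
Let $Q_t=2\|\mathcal G(\bar\vx^t,\nabla_\vx P(\bar\vx^t,\vLam^t))\|^2+\frac{L^2}{m}\|\vX_\perp^t\|^2$. Nonexpansiveness of the proximal map and Proposition~\ref{prop:xu} give
\begin{equation}\label{eq:RQ}
R_t^2\le Q_t+2\|\nabla p(\bar\vx^t)-\nabla_\vx P(\bar\vx^t,\vLam^t)\|^2,\qquad\sum_{t\ge0}Q_t\le\frac{CL\kappa\Delta}{\sigma^2}.
\end{equation}
The orders of $\kappa$ and $\eps$ in the following theorem are those of \cite{xu}. We record the dependence on the other parameters because the lower bound will match it.

\begin{theorem}\label{thm:up-lip}
Under Assumptions~\ref{as:f} and~\ref{as:W} and with stepsizes \eqref{eq:steps}, suppose that $h$ is $M$-Lipschitz on $\RR^{n_2}$ and $0<\eps\le M$. Then $T_\eps\le CL\kappa^3M^2\Delta/(\sigma^4\eps^4)$.
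\end{theorem}

\begin{proof}
Let $H=L\kappa^3\Delta/(\sigma^4T)$. By \eqref{eq:RQ}, \eqref{eq:tr2}, \eqref{eq:sum2} and the Cauchy--Schwarz inequality, $\frac1T\sum_{t<T}R_t^2\le C(H+M\sqrt H)$. This is at most $\eps^2$ once $H$ is below a small absolute multiple of $\eps^4/M^2$.
\end{proof}

\begin{theorem}[Arbitrary dual regularizer]\label{thm:up-exp}
Under Assumptions~\ref{as:f} and~\ref{as:W} and with stepsizes \eqref{eq:steps}, let $t_0=\big\lceil\frac{\kappa}{\sigma^2}\big(1+\frac{\zeta(\vx^0)^2}{L\Delta}\big)\big\rceil$. Then, for every $\eps>0$,
\[
\sum_{t\ge t_0}\frac{R_t^2}{t}\le\frac{C\gamma L\kappa\Delta}{\sigma}
\qquad\text{and}\qquad
T_\eps\le t_0\exp\Big(\frac{C\gamma L\kappa\Delta}{\sigma\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
Put $a_t=\|\vLam^{t+1}-\vLam^t\|+\frac{4\gamma}{\sigma}\|\bar\vx^{t+1}-\bar\vx^t\|$ and $b=\frac{2}{L\sigma}(\zeta(\vx^0)+3\sqrt{L\Delta})$. Lemma~\ref{lem:zeta}, applied to $\vx^0$ and $\bar\vx^t$, gives
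\[
\|\vLam^t\|+\frac{2\zeta(\bar\vx^t)}{L\sigma}\le B_t:=b+\sum_{j<t}a_j .
\]
Hardy's inequality \cite[Theorem~326]{hlp} states that $\sum_{t\ge1}(\frac1t\sum_{j<t}a_j)^2\le4\sum_{j\ge0}a_j^2$. By \eqref{eq:sum1} and the choice of $t_0$,
\[
\sum_{t\ge t_0}\frac{B_t^2}{t^2}\le\frac{4b^2}{t_0}+8\sum_{j\ge0}a_j^2\le\frac{C\gamma^2\Delta}{L\kappa}.
\]
From \eqref{eq:RQ} and \eqref{eq:tr1} we have $R_t^2\le Q_t+2L\kappa D_tB_t$. Therefore
\[
\sum_{t\ge t_0}\frac{R_t^2}{t}
\le\frac{CL\kappa\Delta}{\sigma^2t_0}+2L\kappa\Big(\sum_{t\ge0}D_t^2\Big)^{1/2}\Big(\sum_{t\ge t_0}\frac{B_t^2}{t^2}\Big)^{1/2}
\le\frac{C\gamma L\kappa\Delta}{\sigma}.
\]
If $R_t>\eps$ for $t_0\le t<T$, the left side is at least $\eps^2\ln(T/t_0)$. This bounds $T_\eps$.
\end{proof}

\section{Lower complexity bounds}\label{sec:low}
Throughout this section $g=0$, $\delta_t=0$ for all $t$, and $L\ge2\mu>0$ are given. The network satisfies the following assumption.

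\begin{assumption}\label{as:sign}
The matrix $\vW$ is symmetric and satisfies Assumption~\ref{as:W}. Moreover, $\vW\vtau=\rho\vtau$ for some $\vtau\in\{\pm1\}^m$ with $\vone^\top\vtau=0$.
\end{assumption}

Examples are $\vW=\rho\vI+\frac{1-\rho}{m}\vone\vone^\top$, for any even $m$ and $\rho\in[0,1)$, and the lazy random walk on a hypercube.

\medskip\noindent\textbf{Roadmap.} In the three main examples, $\vx=(s,r)$. The derivative in $r$ is determined by a dual coordinate $u$. All agents agree on a wrong value of $u$, and at this value the derivative vanishes, so $r$ never moves. The agents disagree slightly in other dual coordinates, and the multiplier works to remove that disagreement. A slow drift of $s$ cancels its progress. The drift lowers $P$ very little and can therefore last a long time.

\subsection{Preparatory results}
\begin{lemma}\label{lem:red}
Under Assumptions~\ref{as:f} and~\ref{as:sign}, let $\vy=(\vu,\vv)$, $h(\vu,-\vv)=h(\vu,\vv)$ and $f_i(\vx,\vu,\vv)=F(\vx,\vu,\tau_i\vv)$. Then $\vx_i^t=\vx^t$, $\vy_i^t=(\vu^t,\tau_i\vv^t)$ and $\vZ^t_\perp=\vzero$, where $\vnu^0=\vzero$ and
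\begin{equation}\label{eq:red}
\begin{gathered}
(\vu^t,\vv^t)=\argmax_{\vu,\vv}\{F(\vx^t,\vu,\vv)-h(\vu,\vv)-\langle\vnu^t,\vv\rangle\},\\
\vx^{t+1}=\vx^t-\eta_x\nabla_\vx F(\vx^t,\vu^t,\vv^t),\qquad
\vnu^{t+1}=\vnu^t+\tfrac14L^2\sigma^2\eta_\lambda\vv^t .
\end{gathered}
\end{equation}
This remains true if the stepsizes, common to all agents, vary with $t$.
\end{lemma}

\begin{proof}
We use induction, with the additional claim $\vLam^t=-\frac{2}{L\sigma\sqrt m}\vtau(\vzero,\vnu^t)^\top$. Since $(\vW-\vI)\vtau=-\sigma\vtau$, the claim gives $\vb_i(\vLam^t)=(\vzero,\tau_i\vnu^t)$. The substitution $\vv\mapsto\tau_i\vv$ turns each local problem into the one in \eqref{eq:red}. Hence all rows of $\mathbf G^t$ coincide, $\vZ^t=\mathbf G^t$, and all agents take the same primal step. Finally, $(\vW-\vI)\vY^t=-\sigma\vtau(\vzero,\vv^t)^\top$, which gives the claim for $t+1$.
\end{proof}

\begin{lemma}\label{lem:line}
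Let $\vx=(s,r)$, $\vy=(u,\vv)$ and $U=4\eps/L$. Suppose that
\[
f(\vx,\vy)=q(s)+\tfrac L2r(u-U)-\tfrac\mu2\|\vy\|^2,
\]
where $q$ is differentiable and attains its minimum. Suppose also that $h\ge0$ and $h(0,\vzero)=h(U,\vzero)=0$. Then $\|\nabla p(s,0)\|\ge2\eps$ for every $s$, and $p$ attains its minimum $\phi^*=\min q-\mu U^2/2$.
\end{lemma}

\begin{proof}
At $r=0$ the maximizer is $\vy^*=\vzero$, so $\partial_rp=-LU/2=-2\eps$. The choice $\vy=(U,\vzero)$ shows that $p(s,r)\ge q(s)-\mu U^2/2$. This choice is optimal when $r=2\mu U/L$.
\end{proof}

\subsection{A Lipschitz dual regularizer}
\begin{theorem}\label{thm:low-lip}
Under Assumption~\ref{as:sign}, let $M,\Delta>0$ and $0<\eps\le\min\{M/4,\sqrt{L\Delta}/10\}$. There is an instance of Assumption~\ref{as:f}, with $n_1=n_2=2$, an $M$-Lipschitz $h$ and $\phi_0\le\Delta$, on which D-GDMax with stepsizes \eqref{eq:steps} has
\[
T_\eps\ge\frac{L\kappa^3M^2\Delta}{200\,\sigma^4\eps^4}.
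\]
\end{theorem}

\begin{proof}
Set $U=4\eps/L$, $V=2\mu U^2/M$, $\omega^2=\sigma^2\eta_\lambda/\eta_x$, $a=\frac L2V(1+\omega^2)$ and $S=\Delta/(2a)$. Start at $\vx^0=\vzero$, and use Lemma~\ref{lem:red} with
\begin{gather*}
F(s,r,u,v)=q(s)+\tfrac L2r(u-U)+\big(\tfrac M2+\mu V+\tfrac L2s\big)v-\tfrac\mu2(u^2+v^2),\\
q(s)=-as+\tfrac L4(s-S)_+^2,\qquad h(u,v)=\max\{0,\tfrac M2|v|-\mu Uu\}.
\end{gather*}
The bilinear part and the separable part of $F$ are each $\frac L2$-smooth. Since $\mu U\le M/2$, the function $h$ is $M$-Lipschitz and $V\le U$. Lemma~\ref{lem:line} applies, so Assumption~\ref{as:f} holds.

Suppose that $r^t=0$, $\nu^t=\frac L2s^t$ and $s^t\le S$, as is true for $t=0$. The smooth part of the local objective has gradient $(-\mu U,M/2)$ at $(U,V)$. This is the gradient of an affine piece of $h$ that is active at $(U,V)$. Hence $(u^t,v^t)=(U,V)$, and \eqref{eq:red} gives
\[
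r^{t+1}=0,\qquad s^{t+1}-s^t=\tfrac L2\sigma^2\eta_\lambda V,\qquad\nu^{t+1}=\tfrac L2s^{t+1}.
\]
By Lemma~\ref{lem:line}, $R_t\ge2\eps$ until $s^t$ passes $S$. Since $LV/2=16\eps^2/(\kappa M)$,
\begin{equation}\label{eq:Tlip}
T_\eps\ge\frac{\kappa^2M^2\Delta}{512\,\sigma^2\eta_\lambda(1+\omega^2)\eps^4}.
\end{equation}
Moreover, $P(\vx^0,\vzero)=\frac\mu2(U^2+V^2)$ and $\min q=-\Delta/2-a^2/L$. Thus
\begin{equation}\label{eq:gaplip}
\phi_0\le\frac\Delta2+\frac{a^2}{L}+\frac32\mu U^2\le\frac\Delta2+\frac{a^2+12\eps^2}{L}.
\end{equation}
So far, the stepsizes could be any positive constants. For \eqref{eq:steps} we have $\omega^2\le2$, so $a\le6\eps$ and $\phi_0\le\Delta$. Inserting $1/\eta_\lambda\ge9L\kappa/\sigma^2$ in \eqref{eq:Tlip} finishes the proof.
\end{proof}

\begin{remark}
Along this trajectory, $\|\nabla P\|=O(\eps^2/(\kappa M))$ while $\|\nabla p\|\ge2\eps$. Thus the square root in \cite[Lemma~3.18(ii)]{xu} cannot be removed. The theorem shows in addition that the iterates stay at such points for as long as the upper bound allows.
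\end{remark}

\subsection{A constraint on the dual variable}
In the last example, the disagreement $V$ is inversely proportional to the subgradient size $M$. An indicator function has subgradients of every size. We use a sequence of dual coordinates whose ranges shrink geometrically. While one coordinate holds $u$ at the wrong value, the drift of $s$ builds up the coefficient of the next. Each stage is twice as long in $s$ as the previous one, but all stages use the same share of the initial gap.

\begin{theorem}[Exponential lower bound]\label{thm:low-exp}
Under Assumption~\ref{as:sign}, let $\omega,\Delta,\eps>0$ and $\bar\omega=\max\{\omega,\omega^2\}$. Suppose that
\[
\eps^2\le\frac{L\kappa\Delta}{64}\qquad\text{and}\qquad K:=\Big\lfloor\frac{L\kappa\Delta}{7040\,\bar\omega\eps^2}\Big\rfloor\ge1 .
\]
There is an instance of Assumption~\ref{as:f} and \eqref{eq:global}, with $n_1=2$ and $h=\iota_\cY$ for a polytope $\cY\subset\RR^{K+2}$, such that:
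\begin{enumerate}
\item[(i)] $\phi_0\le\Delta$ and $\zeta(\vx^0)\le20\max\{\omega,\omega^{-1/2}\}\,\eps/\sqrt\kappa$;
\item[(ii)] $T_\eps\ge2^K$ for every choice of positive stepsizes with $\eta_x\le1/L$ and $\sigma^2\eta_\lambda\le\omega^2\eta_x$. The stepsizes may vary with $t$ and may be chosen adaptively.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Construction.} Set
\[
U=\frac{4\eps}{L},\quad E=2\mu U^2=\frac{32\eps^2}{L\kappa},\quad\alpha=\frac{\min\{\omega,1\}}{5},\quad A=\frac{18\omega^2}{\alpha}=90\bar\omega,\quad S_0^2=\frac{2E}{L}\Big(A+\frac{24}{\alpha}\Big).
\]
For $0\le k\le K$, let $S_k=2^kS_0$ and $a_k=6E/(LS_k)$. Since $\mu\le L/2$,
\begin{equation}\label{eq:small}
\mu a_k^2\le\frac{18E^2}{LS_0^2}\le\alpha E .
\end{equation}
Write $\vy=(u,v_0,\dots,v_K)$ and $\theta_k=v_k/a_k$, and define
\[
\cY=\Big\{\vy:\ \sum_{k=0}^K|\theta_k|\le\frac uU\le1\Big\}.
\]

Let $\chi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put $\beta_k(s)=\chi(2s/S_k-1)$. Then $0\le\beta_k'\le3/S_k$, and $|\beta_k''|\le24/S_k^2$ almost everywhere. The derivative $\beta_k'$ vanishes outside $(S_k/2,S_k)$, and these intervals are disjoint. Define $\psi$ and $\ell$ by $\psi(0)=\ell(0)=0$ and
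\[
\psi'(z)=\min\Big\{1,\frac{(z-1+4\alpha)_+}{\alpha}\Big\},\qquad
\ell'(s)=\begin{cases}s/S_0^2,&0\le s\le S_0,\\1/s,&S_0\le s\le S_K,\\(2S_K-s)/S_K^2,&S_K\le s\le2S_K,\\0,&\text{otherwise.}\end{cases}
\]
Start at $\vx^0=(S_0,0)$, and use Lemma~\ref{lem:red} with
\begin{gather*}
F(s,r,\vy)=q(s)+\frac L2r(u-U)+E\sum_{k=0}^K\beta_k(s)\theta_k-\frac\mu2\|\vy\|^2,\\
q(s)=-EA\,\ell(s)-E\sum_{k=1}^K\psi(\beta_k(s)).
\end{gather*}

\textbf{Verification of the assumptions.} The gradient of $F$ is locally Lipschitz. On the open convex set $\{\max_k|\theta_k|<2\}$ we have, almost everywhere,
\[
|\partial_{ss}F|\le\frac{E}{S_0^2}\Big(A+\frac9\alpha+24+48\Big)\le\frac{E}{S_0^2}\Big(A+\frac{24}{\alpha}\Big)=\frac L2 .
\]
Thus the diagonal part of the Hessian has spectral norm at most $L/2$. The off-diagonal entries are $\partial_{ru}F=L/2$ and $\partial_{sv_k}F=E\beta_k'/a_k\in[0,L/2]$, and the latter is nonzero for at most one $k$. The off-diagonal part therefore also has norm at most $L/2$, and $F$ is $L$-smooth on this set. In $\vy$, it is a quadratic with Hessian $-\mu\vI$. The function $q$ is minimized at $2S_K$, so Lemma~\ref{lem:line} applies. This verifies Assumption~\ref{as:f} and \eqref{eq:global}.

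\textbf{Proof of (i).} At $s=S_0$ we have $\beta_0=1$ and $\beta_k=0$ for $k\ge1$. Hence
\[
P(\vx^0,\vzero)\le q(S_0)+\max_{0\le u\le U}\Big\{\frac{Eu}{U}-\frac\mu2u^2\Big\}=q(S_0)+E-\frac\mu2U^2 .
\]
Since $\psi(1)=7\alpha/2$, Lemma~\ref{lem:line} gives
\[
\phi_0\le E+EA\big(K\ln2+\tfrac12\big)+\tfrac72\alpha EK\le E+110\,\bar\omega EK\le\Delta .
\]
Also $\zeta(\vx^0)=E/a_0=\frac43\eps\sqrt{(A+24/\alpha)/\kappa}$, and $A+24/\alpha\le210\max\{\omega^2,\omega^{-1}\}$. This proves (i).

\textbf{Proof of (ii).} Put $\lambda_j^t=a_j\nu_j^t/E$. We show by induction that, for $t\le2^K$,
\begin{equation}\label{eq:inv}
r^t=0,\qquad S_0\le s^t\le S_0\Big(1+\frac t2\Big),\qquad|\lambda_j^t|\le\frac\alpha4\Big(\frac{s^t}{S_j}\Big)^2\quad(0\le j\le K).
\end{equation}
By Lemma~\ref{lem:line}, the first relation implies (ii). All three hold at $t=0$. Assume that they hold at some $t<2^K$, and drop the superscript $t$. Then $s<S_K$, so $s\in[S_k,S_{k+1})$ for some $k<K$. In particular $\beta_k(s)=1$ and $|\lambda_k|,|\lambda_{k+1}|\le\alpha$. The local problem in \eqref{eq:red} is to maximize
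\[
E\sum_j(\beta_j(s)-\lambda_j)\theta_j-\frac\mu2u^2-\frac\mu2\sum_ja_j^2\theta_j^2\qquad\text{over }\cY .
\]
We need two properties of its maximizer.

First, $u=U$. Otherwise it is feasible to increase $u/U$ and $\theta_k$ at unit rate. By \eqref{eq:small}, the derivative in that direction is
\[
E(1-\lambda_k)-\mu Uu-\mu a_k^2\theta_k\ge E\big(\tfrac12-2\alpha\big)>0,
\]
which contradicts optimality. Hence $\partial_rF=0$ and $r^{t+1}=0$.

Second, $\theta_{k+1}\le\psi'(\beta_{k+1}(s))$. This is clear if $\theta_{k+1}\le0$. If $\theta_{k+1}>0$, it is feasible to decrease $\theta_{k+1}$ and increase $\theta_k$ at unit rate. Optimality and \eqref{eq:small} give
\[
0\ge E\big(1-\lambda_k-\beta_{k+1}(s)+\lambda_{k+1}\big)-\mu a_k^2\theta_k+\mu a_{k+1}^2\theta_{k+1}\ge E\big(1-3\alpha-\beta_{k+1}(s)\big).
\]
So $\beta_{k+1}(s)\ge1-3\alpha$, and then $\psi'(\beta_{k+1}(s))=1\ge\theta_{k+1}$.

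The update of $s$ reads
\[
s^{t+1}-s=\eta_xE\Big[\frac As+\beta_{k+1}'(s)\big(\psi'(\beta_{k+1}(s))-\theta_{k+1}\big)\Big].
\]
By the second property, the last term in the bracket lies in $[0,6/s]$. Therefore
\[
\frac{\eta_xEA}{s}\le s^{t+1}-s\le\frac{E(A+6)}{Ls}\le\frac{S_0}{2}.
\]
This gives the second relation in \eqref{eq:inv} at $t+1$. It also gives $(s^{t+1})^2-s^2\ge2\eta_xEA$. Finally, by \eqref{eq:red} and $\alpha A=18\omega^2$,
\[
|\lambda_j^{t+1}-\lambda_j|=\frac{9\sigma^2\eta_\lambda E}{S_j^2}|\theta_j|\le\frac{9\omega^2\eta_xE}{S_j^2}\le\frac\alpha4\cdot\frac{(s^{t+1})^2-s^2}{S_j^2}.
\]
This gives the third relation and closes the induction.
\end{proof}

\begin{corollary}\label{cor:exp}
Fix $L$, $\kappa\ge2$, $\Delta>0$, $\zeta_0>0$ and a matrix $\vW$ satisfying Assumption~\ref{as:sign}. Consider all instances, in all dimensions, that satisfy Assumption~\ref{as:f}, \eqref{eq:global}, \eqref{eq:Delta} and $\zeta(\vx^0)\le\zeta_0$. Let $T_\eps^*$ be the supremum of $T_\eps$ over them, with stepsizes \eqref{eq:steps}. For all sufficiently small $\eps$,
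\[
\frac1C\cdot\frac{L\kappa\Delta}{(1-\rho)\eps^2}\le\ln T_\eps^*\le C\cdot\frac{L\kappa\Delta}{(1-\rho)\eps^2}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:up-exp}, because $t_0$ is bounded independently of $\eps$. For the lower bound, apply Theorem~\ref{thm:low-exp} with $\omega=\sqrt2\sigma$. Then $\bar\omega\le2\sigma$ and $\zeta(\vx^0)\le30\eps/\sqrt{\kappa\sigma}$.
\end{proof}

\begin{remark}
In both examples $p$ is $2L\kappa$-smooth and $p(\vx^0)-\phi^*\le\Delta$. Centralized gradient descent on $p$ therefore needs only $O(L\kappa\Delta\eps^{-2})$ iterations. Averaging the iterates of D-GDMax does not help, since $\|\nabla p\|\ge2\eps$ on the whole line $r=0$. Exact mixing does not help either, since $\rho=0$ is allowed.
\end{remark}

One can avoid Theorem~\ref{thm:low-exp} by letting $\eta_x/\eta_\lambda$ shrink with $\eps$. This does not restore the centralized rate.

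\begin{corollary}\label{cor:tune}
Fix the parameters of Corollary~\ref{cor:exp} and $M>0$. Let the constant stepsizes $\eta_x,\eta_\lambda\in(0,1/L]$ depend in any way on these parameters and on $\eps$. As $\eps\to0$, the worst-case value of $T_\eps$ is $\Omega(\eps^{-4}/\ln\frac1\eps)$ over the class in Corollary~\ref{cor:exp}. It is $\Omega(\eps^{-3})$ over the instances of Assumption~\ref{as:f} and \eqref{eq:Delta} with $M$-Lipschitz $h$.
\end{corollary}

\begin{proof}
Take $h=0$, $s^0=0$ and $f_i(s,y)=-2\eps s+\frac L4(s-\frac{\Delta}{4\eps})_+^2-\frac\mu2y^2$ for all $i$. For small $\eps$, this instance belongs to both classes and has
\begin{equation}\label{eq:triv}
T_\eps\ge\frac{\Delta}{8\eta_x\eps^2}.
\end{equation}
For the first claim, let $\omega^2=c\,\eps^{-2}/\ln\frac1\eps$. Choose the constant $c>0$ so that $2^K\ge\eps^{-4}$ in Theorem~\ref{thm:low-exp} for small $\eps$. The bound on $\zeta(\vx^0)$ in that theorem then tends to zero. If $\sigma^2\eta_\lambda\le\omega^2\eta_x$, the theorem applies. Otherwise $\eta_x<1/(L\omega^2)$, and \eqref{eq:triv} gives the claim.

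For the second claim, use \eqref{eq:triv} if $\eta_x\le\eps/(LM)$. Otherwise, in the proof of Theorem~\ref{thm:low-lip} we have $\omega^2\le M/\eps$ and $a=O(\eps)$. Then \eqref{eq:gaplip} gives $\phi_0\le\Delta$ for small $\eps$, and \eqref{eq:Tlip} gives the claim.
\end{proof}

\subsection{Slow convergence on a fixed problem}
The preceding instances depend on $\eps$, and the polytope becomes thin and high-dimensional as $\eps\to0$. We now use a single convex body in $\RR^3$.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{as:sign}, let $\eta_x,\eta_\lambda>0$ be any constant stepsizes. There are two instances of Assumption~\ref{as:f} with $n_1=2$ and $n_2=3$, and a number $c_0>0$, such that for all $t\ge0$:
\begin{enumerate}
\item[(a)] in the first, $h$ is the indicator of a compact convex set and $\|\nabla p(\vx^t)\|\ge c_0\ln^{-2}(t+2)$;
\item[(b)] in the second, $h$ is $1$-Lipschitz and $\|\nabla p(\vx^t)\|\ge c_0(t+2)^{-1/4}\ln^{-2}(t+2)$.
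\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The convex body.} For $0<\theta\le1/e$, write $k=\ln(1/\theta)$ and $\varphi(\theta)=\theta/k$. The derivative $\varphi'=k^{-1}+k^{-2}$ is positive and increasing in $\theta$, so $\varphi$ is convex. Write $\vy=(u,v,w)$, and let $\cY\subset[-1,1]^3$ be the closed convex hull of $\vzero$ and all points $(1,\pm\theta,\varphi(\theta))$. Put
\[
\vd(\theta)=(1,\theta,\varphi),\qquad\vn(\theta)=(\varphi-\theta\varphi',\varphi',-1)=(-\theta k^{-2},\,k^{-1}+k^{-2},\,-1).
\]
The tangent line inequality for $\varphi$ shows that $\langle\vn,\vy\rangle\le0$ on $\cY$, and $\langle\vn,\vd\rangle=0$. Hence $\vn(\theta)$ is normal to $\cY$ along the segment from $\vzero$ to $\vd(\theta)$. Moreover $\|\vn\|\le3$, and $\vn'=\varphi''\cdot(-\theta,1,0)$ is orthogonal to $\vd$.

For $s\ge8$, choose
\[
\text{(a)}\ \ h=\iota_\cY,\ \theta=1/s,\ N=s;\qquad\qquad\text{(b)}\ \ h=\dist(\cdot,\cY),\ \theta=s^{-1/2},\ N=1.
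\]
In both cases define
\[
\hat\vy(s)=(\hat u,\hat v,\hat w)=N\theta k^{-2}\vd(\theta),\qquad\vc(s)=\hat\vy(s)+N\vn(\theta),\qquad J(s)=\int_s^\infty\hat v .
\]
In case (a), $\hat u=\ln^{-2}s$, $\hat v=s^{-1}\ln^{-2}s$ and $J=1/\ln s$. In case (b), $\hat u=4s^{-1/2}\ln^{-2}s$, $\hat v=4s^{-1}\ln^{-2}s$ and $J=4/\ln s$. Since $\vn$ and $\vn'$ are orthogonal to $\hat\vy$, we have
\begin{equation}\label{eq:c}
c_1=0,\qquad c_3=N(\theta^2k^{-3}-1)\le0,\qquad\langle\vc',\hat\vy\rangle=\langle\hat\vy',\hat\vy\rangle .
\end{equation}
Extend $\hat\vy,\vc,J$ to $\RR$ by multiplying them by a smooth cutoff with values in $[0,1]$, equal to $0$ for $s\le8$ and to $1$ for $s\ge9$. Their first and second derivatives are bounded. The functions $\hat\vy$ and $J$ are bounded too, and so is $\vc$ in case (b).

\textbf{The objective.} In case (a), let $\pi$ be the identity on $\RR$. In case (b), let $\pi$ be smooth, odd, compactly supported, and equal to the identity on $[-1,1]$. It acts on vectors coordinatewise. Let $B$ be a smooth function supported in $[-1,1]$ with $B(0)=1$. Put $\hat\mu=2L/3$ and $\omega^2=\sigma^2\eta_\lambda/\eta_x$. For a small $a\in(0,1)$, define
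\begin{gather*}
F=\tfrac L2(s-9)v-\tfrac{\hat\mu}{2}\|\vy\|^2+q(s)+a\big(\pi(u)-a\hat u(s)\big)\sin r+\hat\mu a\langle\vc(s),\pi(\vy)\rangle,\\
q(s)=\tfrac L2(1+\omega^2)aJ(s)-\tfrac{\hat\mu}{2}a^2\|\hat\vy(s)\|^2-aB(s).
\end{gather*}
Take $f_i(\vx,u,v,w)=F(\vx,u,\tau_iv,w)$ and $\vx^0=(9,0)$.

The Hessian of the first two terms of $F$ has norm $\big(\frac13+\sqrt{\frac19+\frac14}\big)L<0.94L$, and its $\vy$-block is $-\hat\mu\vI$ with $\hat\mu>\mu$. The Hessian of the other terms is $O(a)$, uniformly on $\RR^2\times(-2,2)^3$ in case (a) and on $\RR^5$ in case (b). So $F$ is $L$-smooth and $\mu$-strongly concave in $\vy$ for small $a$.

The function $p$ is continuous and periodic in $r$, and $p(0,0)=-a$. For $|s|\ge1$, we have $p(\vx)\ge f(\vx,\vzero)\ge-O(a^2)$ uniformly. Hence $p$ attains its minimum for small $a$. Fix $a$ small enough for these conclusions and for $3\hat\mu a\le1$.

\textbf{The iterates.} Apply Lemma~\ref{lem:red} with $\vu=(u,w)$. Suppose that $r^t=0$, $s^t\ge9$ and $\nu^t=\frac L2(s^t-9)$, as is true for $t=0$. At the point $a\hat\vy(s^t)\in\cY$, the smooth part of the local objective has gradient $\hat\mu aN\vn$. This vector is normal to $\cY$ there, and in case (b) its norm is at most $1$. It is therefore a subgradient of $h$, and $a\hat\vy(s^t)$ is the local maximizer. At this point $\partial_rF=0$, and \eqref{eq:c} gives
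\[
\partial_sF=\tfrac L2a\hat v+q'+\hat\mu a^2\langle\vc',\hat\vy\rangle=-\tfrac L2\omega^2a\hat v .
\]
By \eqref{eq:red},
\[
r^{t+1}=0,\qquad s^{t+1}-s^t=\tfrac L2\sigma^2\eta_\lambda a\hat v(s^t),\qquad\nu^{t+1}=\tfrac L2(s^{t+1}-9).
\]
The three relations thus hold for all $t$. Since $\hat v(s)\le1/s$, the increments of $(s^t)^2$ are bounded, and $s^t=O(\sqrt{t+1})$.

Finally, let $\vx=(s,0)$ with $s\ge9$. The terms that are odd in $v$ cancel in $f$, so \eqref{eq:c} gives $\nabla_\vy f(\vx,\vzero)=\hat\mu a(0,0,c_3)$. This vector lies in $\partial h(\vzero)$, because $w\ge0$ on $\cY$, $c_3\le0$, and $|c_3|\le1$ in case (b). Hence $\vy^*(\vx)=\vzero$ and $\partial_rp(\vx)=-a^2\hat u(s)$. As $\hat u$ is decreasing on $[9,\infty)$, the bound on $s^t$ yields (a) and (b).
\end{proof}

\section{Conclusions}\label{sec:con}
For D-GDMax with its prescribed stepsizes, the loss in passing from the reformulation to the original problem is real. The worst-case complexity has order $\kappa^3\eps^{-4}$ for a Lipschitz dual regularizer, and it is exponential in $\eps^{-2}$ for a dual constraint of unrestricted dimension. These results concern this method and are not oracle lower bounds for \eqref{eq:prob}. The constrained examples rely on heterogeneity that grows along the trajectory, which the assumptions of \cite{xu} permit.

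Two questions remain. On a fixed problem, the best residual among $T$ iterates is $O(\ln^{-1/2}T)$ and can be $\Omega(\ln^{-2}T)$; we do not know the correct power in a given dimension. We also have not shown that stepsizes depending on $\eps$ attain the bounds of Corollary~\ref{cor:tune}.

\appendix
\section{Proof of Lemma~\ref{lem:zeta}}
Let $\mathbf H(\vx,\vy)$ have rows $m^{-1/2}\nabla_\vy f_i(\vx,\vy)^\top$. Subtracting the mean row is an orthogonal projection, so
\begin{equation}\label{eq:H}
\zeta(\vx')-\zeta(\vx)\le\|\mathbf H(\vx',\vy^*(\vx'))-\mathbf H(\vx,\vy^*(\vx))\| .
\end{equation}
The map $\mathbf H$ is $L$-Lipschitz and $\vy^*$ is $\kappa$-Lipschitz. The right side is thus at most $2\kappa L\|\vx-\vx'\|$, which proves the lemma for $\gamma=\kappa$.

Now assume \eqref{eq:global}. Let $\tilde\vx=(\vx+\vx')/2$ and $\tilde\vy=\vy^*(\tilde\vx)$, and define $\Gamma(\cdot)=p(\cdot)-f(\cdot,\tilde\vy)+h(\tilde\vy)$. Smoothness of $f(\cdot,\tilde\vy)$ gives
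\[
\Gamma(\vx)+\Gamma(\vx')\le p(\vx)+p(\vx')-2p(\tilde\vx)+\tfrac L4\|\vx-\vx'\|^2\le2\Delta+\tfrac L4\|\vx-\vx'\|^2 .
\]
The second inequality uses $g(\vx)+g(\vx')\ge2g(\tilde\vx)$ and $(p+g)(\tilde\vx)\ge\phi^*$.

Write $\vy^*=\vy^*(\vx)$. Since $\nabla_\vy f(\vx,\vy^*)\in\partial h(\vy^*)$,
\[
\Gamma(\vx)\ge\frac1m\sum_i\big[f_i(\vx,\vy^*)+\langle\nabla_\vy f_i(\vx,\vy^*),\tilde\vy-\vy^*\rangle-f_i(\vx,\tilde\vy)\big]
\ge\frac{1}{2L}\|\mathbf H(\vx,\vy^*)-\mathbf H(\vx,\tilde\vy)\|^2 .
\]
The last step is the standard inequality for $L$-smooth convex functions \cite[Theorem~2.1.5]{nes}, applied to each $-f_i(\vx,\cdot)$. The same bound holds at $\vx'$. By the triangle inequality, the right side of \eqref{eq:H} is at most
\[
\sqrt{2L\Gamma(\vx)}+\sqrt{2L\Gamma(\vx')}+L\|\vx-\vx'\|\le\sqrt{8L\Delta+L^2\|\vx-\vx'\|^2}+L\|\vx-\vx'\| .
\]
This is at most $3\sqrt{L\Delta}+2L\|\vx-\vx'\|$. \qed

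\end{document}
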